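# A square-root law for conic cuts in mixed-integer programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Conic lifting produces valid conic inequalities in the original variables of a mixed-integer program. We determine how fast such inequalities can approach the convex hull of a fixed bounded set as the tolerance $\varepsilon$ tends to zero. Suppose that the set has $d\ge2$ continuous variables and is defined by a semialgebraic cone, or more generally by an o-minimally definable one. We construct one sparse semidefinite inequality of accuracy $\varepsilon$ and order $O(\varepsilon^{-(d-1)/4})$. Up to a factor depending on the set, its order is at most the square root of the least number of linear inequalities with that accuracy. Conic quadratic inequalities achieve the exponent $(d-1)/2-1/6$. Both exponents are optimal for almost every disjunction of at least $2d-2$ ellipsoids. Finally, suppose that one binary variable selects between two smooth, positively curved convex bodies. We show that the hull has no finite semidefinite description in the original variables unless the bodies are homothetic.

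**Keywords** Lifting · Conic cuts · Integer programming · Spectrahedra

**Mathematics Subject Classification** 90C11 · 90C22 · 52A27

## 1 Introduction

Consider a nonempty, bounded conic mixed-integer set

$$S=\{z=(x,y)\in\mathbb Z^n\times\mathbb R^d:\ b-Az\in\mathcal C\},\tag{1}$$

where $\mathcal C$ is a closed convex cone, and let $P=\operatorname{conv}(S)$. A *conic cut* is an inequality $h-Fz\in\mathcal K$ that holds on $S$ and uses no additional variables. A system of cuts has *accuracy* $\varepsilon$ if each of its solutions in the affine hull of $S$ is within distance $\varepsilon$ of $P$. For systems of accuracy $\varepsilon$, let

- $\operatorname{lin}(\varepsilon)$ be the least number of linear cuts;
- $\operatorname{soc}(\varepsilon)$ be the least number of conic quadratic cuts, each of arbitrary dimension;
- $\operatorname{sdp}(\varepsilon)$ be the least order of a semidefinite cut, that is, of a valid linear matrix inequality.

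Several semidefinite cuts count as one block-diagonal cut.

In linear integer programming, lifting is valued because it turns facets of a restriction into facets of the whole set [21]. Atamtürk and Narayanan [2] extend lifting to conic inequalities. They characterize the valid coefficients and give conditions for sequence independence, but leave open how close the resulting cuts come to $P$. By their Proposition 4, every conic cut is a lifting of its own restriction. Thus $\operatorname{soc}(\varepsilon)$ and $\operatorname{sdp}(\varepsilon)$ measure the best that lifting can achieve with these cones, over all initial inequalities, sequences and coefficients.

General families of conic cuts are given in [1,5], and exact hull descriptions for special disjunctions in [8,11]. Vielma [19] unifies many formulations without additional variables, including the one for homothetic sets, and examines them from the viewpoint of algebraic geometry. With additional variables, a bounded disjunction always has an exact formulation [4].

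Approximation by linear inequalities is classical [3,6,16]. Less is known for matrix inequalities. Kummer [9] bounds the order of exact descriptions. Raghavendra et al. [14] prove lower bounds for hyperbolicity cones of growing dimension, and Sawall and Schweighofer [15] construct relaxations of rigidly convex sets. Degree bounds for sums of squares [17,22] also lead to semidefinite approximations, but there the Gram matrices are additional variables. We know of no earlier sharp rate for conic approximations of $P$ in the original space.

**Contributions** We call $\mathcal C$ *tame* if it is definable in an o-minimal expansion of the real field [18]. All semialgebraic cones are tame, as are the exponential and power cones [20]. If $\mathcal C$ is tame and $P$ is not a polytope, we show that for an integer $1\le m\le d-1$,

$$\operatorname{lin}(\varepsilon)=\Theta(\varepsilon^{-m/2}),\qquad \operatorname{soc}(\varepsilon)=O(\varepsilon^{-m/2+1/6}),\qquad \operatorname{sdp}(\varepsilon)=O(\varepsilon^{-m/4}).$$

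Hence $\operatorname{sdp}(\varepsilon)=O(\sqrt{\operatorname{lin}(\varepsilon)})$ for every such set, with no smoothness assumption. The semidefinite cut has slightly relaxed linear cuts on its diagonal and a bounded number of other entries in each row.

We then prove matching lower bounds, with $m=d-1$, for almost every disjunction of $k\ge2d-2$ ellipsoids. So in the worst case conic quadratic cuts lower the exponent of linear cuts by exactly $1/6$, whereas semidefinite cuts halve it. Last, we show that a single lifting step between smooth, positively curved bodies already forces $\operatorname{sdp}(\varepsilon)=\Omega(\varepsilon^{-1/4})$, unless the bodies are homothetic.

**Outline** Section 2 merges a smooth family of linear inequalities into one matrix inequality. Section 3 derives the upper bounds, and Sect. 4 shows that merging preserves sequence independence. Section 5 proves the lower bounds, which Sect. 6 applies to ellipsoids. Section 7 treats a single binary variable, and Sect. 8 closes with remarks.

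Throughout, $S$ is fixed and $\varepsilon$ is sufficiently small. The positive constants $c,C$, and those implicit in asymptotic notation, may depend on $S$ but not on $\varepsilon$. We write $|\cdot|$ for the Euclidean norm and use square brackets for the arguments of multilinear forms.

## 2 Merging linear inequalities

Let $\mathcal F$ be the space of real $C^{m+5}$ functions on $\mathbb R^m$ that are $2\pi$-periodic in each variable. In terms of Fourier coefficients, put

$$\|f\|=\sum_{j\in\mathbb Z^m}|j|^4\,|\hat f(j)|.$$

This seminorm is finite on $\mathcal F$ and bounds all partial derivatives of orders one to four. In the application, $f(\theta)$ is the slack of a point in the linear inequality with index $\theta$. In this section constants depend only on $m$.

Let $w_1$ take the values $\frac16(1,4,6,4,1)$ at $-2,\dots,2$ and vanish at the other integers. For $v\in\mathbb Z^m$ put $w(v)=\prod_iw_1(v_i)$, and write

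$$f\langle s,t\rangle=2f\Big(\frac{s+t}2\Big)-\frac{f(s)+f(t)}2 .$$

**Definition 1** Let $N\ge5$ be odd and $\delta=2\pi/N$. The symmetric matrix $T_N(f)$ is indexed by $(\mathbb Z/N\mathbb Z)^m$ and has entries

$$T_N(f)_{s,\,s+v}=w(v)\,f\langle\delta s,\ \delta(s+v)\rangle,\qquad v\in\{-2,\dots,2\}^m.$$

Its other entries are zero.

The map $T_N$ is linear, and the diagonal of $T_N(f)$ lists the values of $f$ on a grid. The diagonal alone tests the nonnegativity of $f$ with an error of order $N^{-2}$. We show that the whole matrix does so with an error of order $N^{-4}$.

The idea is that $g^2\langle s,t\rangle=g(s)g(t)$ when $g$ is affine. To exploit it we use the decomposition behind the Fefferman–Phong inequality [7], in the refined form due to Lerner and Morimoto.

**Lemma 1** ([10]) *Let $f\ge0$ be a $C^4$ function on $\mathbb R^m$ whose fourth derivatives are bounded by $1$. Then $f=\sum_jg_j^2$ for at most $C$ functions $g_j$ with Lipschitz gradients, such that, in the sense of distributions,*

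$$\|\nabla^2g_j\|_\infty+\|\nabla(\nabla g_j\otimes\nabla^2g_j)\|_\infty+\|\nabla^2(g_j\nabla^2g_j)\|_\infty\le C.$$

**Theorem 1** *There is a constant $c_m$ such that, for all $f\in\mathcal F$ and odd $N\ge5$:*

(a) *if $f\ge0$, then $T_N(f)+c_mN^{-4}\|f\|\,I\succeq0$;*

(b) *$\lambda_{\min}(T_N(f))\le\min f+c_mN^{-4}\|f\|$.*

*Proof* (a) Take any $M>\|f\|$ and replace $f$ by $f(\delta\,\cdot)/(\delta^4M)$, so that Lemma 1 applies. Let $T$ be the infinite matrix with entries $w(t-s)f\langle s,t\rangle$ for $s,t\in\mathbb Z^m$. It suffices to prove

$$\xi^\top T\xi\ge-C|\xi|^2\quad\text{for all finitely supported }\xi.\tag{2}$$

Indeed, truncate a periodic vector to a large cube, apply (2), and divide by the volume of the cube. The boundary terms vanish in the limit, because $T$ is banded and has bounded entries.

Let $g=(g_j)$ be given by Lemma 1. Let $\kappa$ and $\mu$ be the continuous representatives of $\sum_jg_j\nabla^2g_j$ and $\sum_j\nabla g_j\otimes\nabla^2g_j$. Then $\nabla\kappa$ and $\mu$ are $C$-Lipschitz. For fixed $\xi$, the left side of (2) is continuous under translations of $f$. We may therefore assume that, at every lattice point, the Hessians $\nabla^2g_j$ exist and the formulas defining $\kappa$ and $\mu$ hold.

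Let $t=s+v$ with $w(v)\ne0$. Put $\phi(\tau)=f(s+\tau v)$ and $G(\tau)=g(s+\tau v)$. As $\phi^{(4)}$ is bounded and $G'$ is $C$-Lipschitz,

$$\phi(0)+\phi(1)-2\phi(\tfrac12)=\tfrac14\int_0^1\phi''+O(1),\qquad |G(1)-G(0)|^2=\int_0^1|G'|^2+O(1).$$

The identity $\sum_j\nabla g_j\otimes\nabla g_j=\frac12\nabla^2f-\kappa$ holds almost everywhere, and hence everywhere. Thus $|G'|^2=\frac12\phi''-\kappa[v,v]$, and

$$\begin{aligned}f\langle s,t\rangle-g(s)\cdot g(t)&=2\phi(\tfrac12)-\phi(0)-\phi(1)+\tfrac12|G(1)-G(0)|^2\\&=-\tfrac12\int_0^1\kappa(s+\tau v)[v,v]\,d\tau+O(1)\\&=-\tfrac14\big(\kappa(s)+\kappa(t)\big)[v,v]+O(1).\end{aligned}$$

Expanding $g$ to first order gives

$$\begin{aligned}g(s)\cdot\nabla^2g(t)[v,v]&=\kappa(t)[v,v]-\mu(t)[v,v,v]+O(1),\\ g(t)\cdot\nabla^2g(s)[v,v]&=\kappa(s)[v,v]+\mu(s)[v,v,v]+O(1).\end{aligned}$$

Since $\mu(s)-\mu(t)=O(1)$, we obtain

$$f\langle s,t\rangle=g(s)\cdot g(t)-\tfrac14\big(g(s)\cdot\nabla^2g(t)+g(t)\cdot\nabla^2g(s)\big)[v,v]+O(1).\tag{3}$$

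Let $B$ be convolution with the $m$-fold tensor power of $(1,2,1)/\sqrt6$. It is symmetric, and $B^2$ is convolution with $w$. The Laurent polynomial of $w_1$ has a fourfold zero at $-1$, so those of $vw_1(v)$ and $v^2w_1(v)$ have at least a double zero there. Consequently, convolution with $v_\alpha v_\beta w(v)$ factors as $BB_{\alpha\beta}$, where $B_{\alpha\beta}$ is convolution with a fixed finitely supported sequence.

Taking products of functions with $\xi$ pointwise, put

$$X_j=B(g_j\xi),\qquad Y_j=\sum_{\alpha,\beta}B_{\alpha\beta}\big((\partial_\alpha\partial_\beta g_j)\,\xi\big).$$

Then $|Y_j|\le C|\xi|$, and (3) yields

$$\xi^\top T\xi\ge\sum_j\big(|X_j|^2-\tfrac12X_j\cdot Y_j\big)-C|\xi|^2\ge-\tfrac1{16}\sum_j|Y_j|^2-C|\xi|^2 .$$

This proves (2).

(b) Let $\mathcal J=\{l\in\mathbb Z^m:\max_i|l_i|<N/2\}$. The vectors $\chi_l=N^{-m/2}(e^{\mathrm i\delta l\cdot s})_s$, $l\in\mathcal J$, form an orthonormal basis. Extend $T_N$ linearly to complex functions, and let $f_j(\theta)=e^{\mathrm ij\cdot\theta}$. Direct computation gives $T_N(f_j)\chi_l=\sigma_j(l)\chi_{l+j}$, where

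$$\sigma_j(l)=2W(\delta l+\delta j/2)-\tfrac12W(\delta l)-\tfrac12W(\delta l+\delta j),$$

$$W(\zeta)=\sum_vw(v)e^{\mathrm iv\cdot\zeta}=\prod_i\tfrac83\cos^4(\zeta_i/2).$$

The average of $\sigma_j$ over $\mathcal J$ is $w(0)=1$. If $l\in\mathcal J$ and $l+j\notin\mathcal J$, then for some $i$ one of $\pm\pi$ lies between $\delta l_i$ and $\delta(l_i+j_i)$. In that case $|\sigma_j(l)|\le C\delta^4|j|^4$.

Consider the unit vector $\psi_\theta=N^{-m/2}\sum_{l\in\mathcal J}e^{-\mathrm il\cdot\theta}\chi_l$. If $\bar l\in\mathcal J$ denotes the residue of $l+j$ modulo $N$, then

$$\psi_\theta^*T_N(f_j)\psi_\theta=N^{-m}\sum_{l\in\mathcal J}\sigma_j(l)e^{\mathrm i(\bar l-l)\cdot\theta}=f_j(\theta)+O(\delta^4|j|^4).$$

Summing the Fourier series gives $\psi_\theta^*T_N(f)\psi_\theta=f(\theta)+O(\delta^4\|f\|)$. Now let $\theta$ minimize $f$. □

The conic quadratic counterpart is local. We enlarge $c_m$ if necessary.

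**Proposition 1** *Let $f\in\mathcal F$ be nonnegative with $\|f\|\le M$. For all $\theta\in\mathbb R^m$ and $\rho>0$,*

$$f(\theta)+\partial_1f(\theta)\,s+\Big(\tfrac12\partial_1^2f(\theta)+\frac{f(\theta)}\rho+c_mM\rho\Big)s^2\ge0\quad\text{for all }s\in\mathbb R.\tag{4}$$

*Proof* By Lemma 1, $f=|g|^2$ with $|\partial_1^2g|^2\le CM$. For almost every $\theta$,

$$f+s\,\partial_1f+\tfrac12s^2\partial_1^2f=|g+s\,\partial_1g|^2+s^2\,g\cdot\partial_1^2g,$$

and $|g\cdot\partial_1^2g|\le f/\rho+CM\rho/4$. The remaining $\theta$ follow by continuity. □

Condition (4) is a three-dimensional conic quadratic inequality in the three coefficients of the polynomial.

## 3 Approximating the convex hull

We use the Yomdin–Gromov parametrization theorem in the form proved by Pila and Wilkie [13]. For every $r$, a bounded definable set of dimension $m\ge1$ is the union of the images of finitely many $C^r$ maps on $(0,1)^m$ whose derivatives up to order $r$ are bounded. We also use two facts from [18]. A definable set has the same dimension as its closure, and a definable map with finite fibers preserves dimension.

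**Theorem 2** *Let $S$ be a bounded set of the form (1) with $\mathcal C$ tame, and suppose that $P$ is not a polytope. There is an integer $1\le m\le d-1$ such that*

$$\operatorname{lin}(\varepsilon)=\Theta(\varepsilon^{-m/2}),\qquad \operatorname{soc}(\varepsilon)=O(\varepsilon^{-m/2+1/6}),\qquad \operatorname{sdp}(\varepsilon)=O(\varepsilon^{-m/4}).$$

*The last bound is attained by a matrix with at most $5^m$ nonzero entries in each row.*

*Proof* Delete coordinates that are determined by the others on $\operatorname{aff}(S)$, and translate so that $0\in\operatorname{int}P$. Distances change by a bounded factor. The set $S$ remains a finite union of compact sets $\{x\}\times S_x$, with at most $d$ continuous coordinates. Let $E$ be the set of extreme points of the polar $P^\circ$. It is definable and infinite. Put $m=\dim E\ge1$.

*The dimension.* For a unit vector $\omega$ in the space of the continuous variables, the points $(\alpha,\lambda\omega)\in P^\circ$ with $\lambda\ge0$ are described by the finitely many linear inequalities

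$$\alpha\cdot x+\lambda\max_{y\in S_x}\omega\cdot y\le1.$$

They form a polytope, so only finitely many of them lie in $E$. As $\omega$ ranges over a sphere, $m\le d-1$.

*The upper bounds.* Parametrize $E$ with $r=m+6$. The maps extend to $C^{m+5}$ maps on the closed cube. Substituting $(1+\cos\theta_i)/2$ for their arguments gives finitely many maps $a:\mathbb R^m\to P^\circ$, with coordinates in $\mathcal F$, whose images cover $E$. For each of them let

$$f_z(\theta)=1-a(\theta)\cdot z.$$

This function is affine in $z$ and nonnegative for $z\in P$. Choose $M$ with $\|f_z\|\le M$ for all the maps and all $z\in2P$.

Let $z$ lie on the boundary of $(1+\gamma)P$, where $0<\gamma\le1$. For one of the maps, $f_z$ has minimum $-\gamma$, attained at some $\theta^*$. Since $\theta^*$ is a critical point,

$$f_z(\theta)\le-\gamma+C|\theta-\theta^*|^2.\tag{5}$$

We give three valid systems, each imposed for all the maps, and show that each forces $\gamma\le C\varepsilon$. By convexity their solutions then lie in $(1+C\varepsilon)P$, which suffices after rescaling $\varepsilon$.

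First, impose $f_z(\theta)\ge0$ on a grid of mesh $\varepsilon^{1/2}$. These $O(\varepsilon^{-m/2})$ inequalities give $\gamma\le C\varepsilon$ by (5).

Second, put $\rho=\varepsilon^{1/3}$. Impose (4) for $f_z$ on a grid of mesh $\rho$ in the first coordinate and $\varepsilon^{1/2}$ in the others. This takes $O(\varepsilon^{-m/2+1/6})$ cuts. At the grid point $\theta$ nearest to $\theta^*$, take $s=\theta_1^*-\theta_1$. By (5), $f_z(\theta)\le C\rho^2$. Hence the left side of (4) is at most

$$f_z(\theta+se_1)+C\rho^3\le-\gamma+C\varepsilon.$$

Third, let $N$ be the least odd integer above $\varepsilon^{-1/4}$ and impose

$$T_N(f_z)+c_mMN^{-4}I\succeq0.\tag{6}$$

By Theorem 1, this inequality is valid and forces $\gamma\le2c_mMN^{-4}$. Each of the finitely many blocks (6) has order $N^m$.

*The lower bound for linear cuts.* We use farthest points, following Schneider and Wieacker [16]. Let $G_R$ be the set of $a\in P^\circ$ that are farthest in $P^\circ$ from some point $a-\omega$ with $|\omega|\le R$. For such $a$,

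$$2\,\omega\cdot(a-\bar a)\ge|a-\bar a|^2\quad\text{for all }\bar a\in P^\circ.\tag{7}$$

Thus the definable set $G=\bigcup_RG_R$ lies in $E$. Sending the point $a-\omega$ to infinity in each direction shows that $\operatorname{conv}(\operatorname{cl}G)=P^\circ$, so $E\subseteq\operatorname{cl}G$. Therefore $\dim G=m$, and some $G_R$ has positive $m$-dimensional Hausdorff measure.

Suppose that the cuts $a_j\cdot z\le1$ have accuracy $\varepsilon$. Then $a_j\in P^\circ\subseteq(1+C\varepsilon)\operatorname{conv}\{a_j\}$. Given $a\in G_R$, choose $a_j$ to maximize $\omega\cdot a_j$. By (7), $|a-a_j|\le C\sqrt\varepsilon$. Covering $G_R$ takes $\Omega(\varepsilon^{-m/2})$ balls of this radius. □

**Corollary 1** *For every bounded set (1) with a tame cone, $\operatorname{sdp}(\varepsilon)=O\big(\sqrt{\operatorname{lin}(\varepsilon)}\big)$.*

*Proof* For a polytope, $\operatorname{sdp}(\varepsilon)\le\operatorname{lin}(\varepsilon)=O(1)$. Otherwise apply Theorem 2. □

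The case $n=0$ shows that every semialgebraic convex body in $\mathbb R^d$ has an outer $\varepsilon$-approximation by a spectrahedron of order $O(\varepsilon^{-(d-1)/4})$.

## 4 Sequence-independent lifting

Because $T_N$ is linear, it converts superadditive lifting functions into superadditive lifting sets. As in [2], let

$$S^0(b)=\{x^0\in X^0:b-A^0x^0\in\mathcal C\},$$

and assume here that $X^0$ is bounded. Let $h(\theta)-F^0(\theta)x^0\ge0$, $\theta\in\mathbb R^m$, be valid inequalities for $S^0(b)$ with coefficients in $\mathcal F$. For each $\theta$, let $\omega_\theta$ be a superadditive function with

$$\omega_\theta(v)\le\inf\{h(\theta)-F^0(\theta)x^0:\ x^0\in S^0(b-v)\}.$$

Put $\eta=c_mN^{-4}$ and $M=\sup_{x^0\in X^0}\|h-F^0x^0\|$. By Theorem 1,

$$L^0(x^0):=T_N(h-F^0x^0)+\eta MI\succeq0$$

is valid for $S^0(b)$. Its lifting set $\Phi_0(v)$ consists of the matrices $D$ such that $L^0(x^0)\succeq D$ for all $x^0\in S^0(b-v)$.

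**Proposition 2** *The sets*

$$\Omega_N(v)=\{T_N(g)-\eta\mu I:\ g\in\mathcal F,\ \mu\ge\|g\|,\ g(\theta)\le\omega_\theta(v)\text{ for all }\theta\}$$

*satisfy $\Omega_N(u)+\Omega_N(v)\subseteq\Omega_N(u+v)$ and $\Omega_N(v)\subseteq\Phi_0(v)$.*

*Proof* The first inclusion follows from the superadditivity of $\omega_\theta$ and the triangle inequality. For the second, let $x^0\in S^0(b-v)$. The function $h-F^0x^0-g$ is nonnegative and has seminorm at most $M+\mu$. Apply Theorem 1(a). □

Now introduce binary variables $x_i$ with columns $A^i$, and choose $g_i\in\mathcal F$ with $g_i(\theta)\le\omega_\theta(A^i)$. By Proposition 2, the lifted inequality

$$L^0(x^0)-\sum_i\big(T_N(g_i)-\eta\|g_i\|I\big)x_i\succeq0$$

is valid, whatever the lifting sequence. By Theorem 1(b), for $0\le x_i\le1$ it implies

$$h(\theta)-F^0(\theta)x^0-\sum_ig_i(\theta)x_i\ge-2\eta\Big(M+\sum_i\|g_i\|\Big)$$

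for every $\theta$, whenever $x^0\in\operatorname{conv}X^0$. One conic lifting of order $N^m$ thus carries out a continuum of linear liftings with error $O(N^{-4})$.

## 5 Lower bounds

From now on $d\ge2$ and $m=d-1$. For convex bodies $E_1,\dots,E_k\subset\mathbb R^d$, consider the disjunction

$$S=\bigcup_{i=1}^k\{e_i\}\times E_i\subset V:=\mathbb R^k\times\mathbb R^d.\tag{8}$$

Its affine hull is given by $\sum_ix_i=1$, so we may write all cuts as homogeneous inequalities on $V$. Put

$$h_i(t)=\max_{y\in E_i}\,(t,1)\cdot y,\qquad t\in\mathbb R^m.$$

We assume that each $h_i$ is $C^\infty$ near $0$ with a positive definite Hessian. Let $U$ be a sufficiently small fixed ball centered at $0$.

To $p=(x,y)\in V$ we associate the slack function

$$f_p(t)=\sum_ix_ih_i(t)-(t,1)\cdot y.$$

We identify each affine function of $t$ with the unique vector $(0,y)$ that has it as slack function. In particular, $\mathbf 1\in V$ denotes the constant function $1$.

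For $u$ near $0$, let $p_i(u)$ be the point of $\{e_i\}\times E_i$ that attains $h_i(u)$. Its slack function is

$$b_i(u,t)=h_i(t)-h_i(u)-\nabla h_i(u)\cdot(t-u),$$

which is comparable to $|t-u|^2$ for $t$ near $0$.

A semidefinite cut $L(p)\succeq0$ is equivalent to the nonnegativity of the functionals $\psi^\top L(\cdot)\psi$. A conic quadratic cut $\Lambda(p)\in\mathcal Q$ is equivalent to the nonnegativity of the functionals $\pi\cdot\Lambda(\cdot)$, with $\pi$ on an extreme ray of the second-order cone $\mathcal Q$. We call these the *scalar consequences* of the cut.

**Definition 2** A cut *touches at* $u\in U$ if it has a scalar consequence of the form

$$a_u(p)=f_p(u)+\sum_i\varepsilon_ix_i,\qquad0\le\varepsilon_i\le C_0\varepsilon.\tag{9}$$

The constant $C_0$ is fixed by the next lemma. Observe that $a_u(\mathbf 1)=1$ and $a_u(p_i(v))=b_i(v,u)+\varepsilon_i$.

**Lemma 2** *For suitable $C_0$ and any system of accuracy $\varepsilon$, every $v\in\frac12U$ is within $C\sqrt\varepsilon$ of a point at which one of the cuts touches.*

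*Proof* Let $p=\frac1k\sum_ip_i(v)-C_1\varepsilon\mathbf 1$. Then $p\in\operatorname{aff}(S)$ and $f_p(v)=-C_1\varepsilon$. For large $C_1$, the point $p$ is farther than $\varepsilon$ from $P$, so $a(p)<0$ for some scalar consequence $a$.

As $a\ge0$ on $S$, we have $a(\mathbf 1)>0$. Scale $a$ so that $a(\mathbf 1)=1$. It then has the form in (9) for some $u\in\mathbb R^m$ and real $\varepsilon_i$, and validity gives $\varepsilon_i\ge0$. Now $a(p)<0$ reads

$$\sum_i\big(b_i(v,u)+\varepsilon_i\big)<kC_1\varepsilon.$$

All terms are nonnegative, so we may take $C_0=kC_1$. The function $b_i(v,\cdot)$ is convex and grows quadratically near $v$. Hence $|u-v|\le C\sqrt\varepsilon$. □

It remains to bound the set on which one cut can touch. We do so under a third-order condition.

**Definition 3** The disjunction (8) is *nondegenerate* if, for every nonzero $e\in\mathbb R^m$, the vectors

$$\big(\nabla^2h_i(0)e,\ \nabla^3h_i(0)[e,e,e]\big),\qquad i=1,\dots,k,$$

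span $\mathbb R^{m+1}$.

We write $\|\cdot\|_1$ for the trace norm and use three standard facts.

(T1) A matrix with entries $X_u\cdot Y_v$ has trace norm at most $(\sum_u|X_u|^2)^{1/2}(\sum_v|Y_v|^2)^{1/2}$.

(T2) Let $\beta$ be smooth and supported in a fixed cube. Entrywise multiplication by a matrix $[\beta(s_u,t_v)]$ increases the trace norm by a factor bounded in terms of finitely many derivatives of $\beta$. Indeed, the Fourier series of $\beta$ converges absolutely, and each character acts by two diagonal unitary matrices.

(T3) A matrix $\Gamma$ of order $M$ has rank at least $M-\|\Gamma-I\|_1$.

**Proposition 3** *For a nondegenerate disjunction there is a constant $K$ with the following property. If a semidefinite cut of order $N$ touches at all points of $Z\subset U$, and these points are pairwise at least $K\varepsilon^{1/4}$ apart, then $|Z|\le4N/3$.*

*Proof* Write $a_u=\psi_u^\top L(\cdot)\psi_u$ for $u\in Z$. The matrix $\Gamma=[\psi_u^\top L(\mathbf 1)\psi_v]$ has unit diagonal and rank at most $N$. By (T3), it suffices to prove $\|\Gamma-I\|_1\le|Z|/4$. We take $K\ge1$; the constants below do not depend on $K$.

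*Step 1: an identity.* Let $v=u+De$, with $\frac14\le|e|\le4$. The vector $p_i(u)-p_i(v)$ is an affine function. Its gradient and its value at $(u+v)/2$ are, respectively,

$$D\int_0^1\nabla^2h_i(u+\tau De)e\,d\tau,\qquad-\frac{D^3}2\int_0^1\tau(1-\tau)\nabla^3h_i(u+\tau De)[e,e,e]\,d\tau.$$

The second formula is the error formula of the trapezoidal rule. Let $J$ be the $(m+1)\times k$ matrix whose $i$th column consists of the two integrals. By nondegeneracy and compactness, $J$ has full row rank, uniformly in $e$, for $u$ and $D$ near $0$. Put $\xi=J^\top(JJ^\top)^{-1}(0,\dots,0,-2)^\top$. Then

$$\mathbf 1=D^{-3}\sum_i\xi_i(u,D,e)\big(p_i(u)-p_i(v)\big),\tag{10}$$

and $\xi$ is smooth with bounded derivatives.

*Step 2: a local estimate.* Let $Z'\subseteq Z$ have diameter $O(D)$, where $D\ge\sqrt\varepsilon$. We claim that

$$\big\|[\psi_u^\top L(p_i(u))\psi_v]_{u,v\in Z'}\big\|_1\le C|Z'|\,D\sqrt\varepsilon.\tag{11}$$

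Among the points $p_i(u)$, $u\in Z'$, choose a basis $(q_j)$ of their span with maximum volume. By Cramer's rule, every $p_i(u)$ has coordinates in $[-1,1]$ in this basis. Since $L(q_j)\succeq0$,

$$0\preceq L(p_i(u))\preceq R:=\sum_jL(q_j).$$

Hence $L(p_i(u))^{1/2}=K_uR^{1/2}$ for a contraction $K_u$. The entries in (11) equal $X_u\cdot Y_v$, where $X_u=K_u^\top L(p_i(u))^{1/2}\psi_u$ and $Y_v=R^{1/2}\psi_v$. Moreover,

$$|X_u|^2\le a_u(p_i(u))\le C_0\varepsilon,\qquad|Y_v|^2=\sum_ja_v(q_j)\le CD^2.$$

So (11) follows from (T1).

*Step 3: summing over scales.* Choose smooth functions $\chi$ and $\rho$, supported in $[\frac12,2]$ and $[-1,1]^m$, such that for $u\ne v$,

$$1=\sum_{D\in2^{\mathbb Z}}\ \sum_{\zeta\in D\mathbb Z^m}\chi\Big(\frac{|v-u|}D\Big)\,\rho\Big(\frac{u-\zeta}D\Big).$$

This splits $\Gamma-I$ into pieces indexed by $(D,\zeta)$, with $\frac12K\varepsilon^{1/4}\le D\le2\operatorname{diam}U$. The rows and columns of a piece lie in $Z'=Z\cap(\zeta+[-3D,3D]^m)$.

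By (10), each piece is $D^{-3}$ times a signed sum of the matrices in (11) and their transposes, multiplied entrywise by

$$\chi(|t-s|)\,\rho(s)\,\xi_i(\zeta+Ds,D,t-s),\qquad s=\frac{u-\zeta}D,\quad t=\frac{v-\zeta}D.$$

As $U$ is small, these functions of $(s,t)$ satisfy (T2) uniformly. The piece therefore has trace norm at most $C|Z'|\sqrt\varepsilon/D^2$. For fixed $D$, each point lies in at most $7^m$ of the sets $Z'$. Thus

$$\|\Gamma-I\|_1\le C|Z|\sqrt\varepsilon\sum_DD^{-2}\le C|Z|/K^2.$$

Choose $K$ large. □

**Proposition 4** *For a nondegenerate disjunction, the points at which one conic quadratic cut touches lie within $C\sqrt\varepsilon$ of at most six segments of length $C\varepsilon^{1/3}$. The constant $C$ does not depend on the cut or on its dimension.*

*Proof* Let the cut be $\Lambda(p)\in\mathcal Q$. Three distinct touching points $u,v,w$ come from three distinct extreme rays of $\mathcal Q$. These span a three-dimensional subspace, whose intersection with $\mathcal Q$ is the image of the $2\times2$ semidefinite cone under a linear isomorphism $\iota$. The formula $\operatorname{tr}(XL(p))=\iota(X)\cdot\Lambda(p)$ defines a semidefinite cut of order two with

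$$a_t=\psi_t^\top L(\cdot)\psi_t,\qquad t\in\{u,v,w\},\tag{12}$$

where the vectors $\psi_t\in\mathbb R^2$ are pairwise independent.

*Step 1: two clusters.* Since $3>8/3$, Proposition 3 excludes three touching points that are pairwise $K\varepsilon^{1/4}$ apart. The touching points therefore form at most two sets of diameter at most $2K\varepsilon^{1/4}$. Let $Z$ be one of them. We may assume that $\operatorname{diam}Z\ge K_1\sqrt\varepsilon$ for a large constant $K_1$, as otherwise one segment suffices. Choose $u,v\in Z$ with $D=|v-u|\ge\frac12\operatorname{diam}Z$. Put $e=(v-u)/D$ and $H_i=\nabla^2h_i(u)$.

*Step 2: a cluster is close to a line.* Let $w$ be another point of $Z$, and write $\psi_w=\alpha\psi_u+\beta\psi_v$ in (12). The seminorms $|\psi|_{i,s}=(\psi^\top L(p_i(s))\psi)^{1/2}$ satisfy

$$|\psi_t|_{i,s}=\sqrt{b_i(s,t)}+O(\sqrt\varepsilon).$$

The triangle inequality at $s=u$ and at $s=v$ gives $|\beta|\le C+C|\alpha|/K_1$ and $|\alpha|\le C+C|\beta|/K_1$. So $\alpha$ and $\beta$ are bounded, and

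$$|\psi_w|_{i,u}=|\beta|\,|\psi_v|_{i,u}+O(\sqrt\varepsilon).$$

Put $X=w-u$ and $Y=\beta(v-u)$. As $D^2=O(\sqrt\varepsilon)$, Taylor's formula turns the last relation into $H_i[X,X]^{1/2}=H_i[Y,Y]^{1/2}+O(\sqrt\varepsilon)$. Hence

$$|H_i[X-Y,X+Y]|\le C\sqrt\varepsilon\,(|X|+|Y|)\quad\text{for all }i.$$

Nondegeneracy and compactness give

$$\max_i|H_i[X-Y,X+Y]|\ge c\,|X-Y|\,|X+Y|.$$

One of $|X\pm Y|$ is at least $(|X|+|Y|)/2$, so the other is $O(\sqrt\varepsilon)$. Thus $w$ is within $C\sqrt\varepsilon$ of the line $u+\mathbb Re$.

*Step 3: a cluster has at most three short parts.* By nondegeneracy there are a constant $c_0>0$ and numbers $|\xi_i|\le\frac12$ with

$$\sum_i\xi_iH_ie=0,\qquad\sum_i\xi_i\nabla^3h_i(u)[e,e,e]=c_0.$$

Let $q^\pm=\sum_i(1\pm\xi_i)p_i(u)$, with slack functions $h^\pm$. Both functions are uniformly strongly convex near $u$ and have zero gradient there. They share the vector $\nu:=\nabla^2h^\pm(u)e=\sum_iH_ie$. Define the affine function $\ell(t)=\nu\cdot(t-u)/(\nu\cdot e)$, and put

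$$A^\pm=\{(\alpha,\beta):\Lambda(q^\pm-\alpha\mathbf 1-\beta\ell)\in\mathcal Q\},\qquad\varphi^\pm(s)=\sup_{(\alpha,\beta)\in A^\pm}(\alpha+\beta s).$$

We claim that

$$\varphi^\pm(s)=h^\pm(u+se)+O(\varepsilon)\quad\text{for }s\in\ell(Z).\tag{13}$$

Let $s=\ell(w)$ with $w\in Z$. By Step 2, $|w-u-se|=O(\sqrt\varepsilon)$. Also $\nabla h^\pm(u+se)=s\nu+O(\sqrt\varepsilon)$, because $s^2=O(\sqrt\varepsilon)$. By strong convexity, $\nabla h^\pm(t)=s\nu$ at some point $t$ within $C\sqrt\varepsilon$ of both $w$ and $u+se$. The tangent plane of $h^\pm$ at $t$ then has the form $\alpha+\beta\ell$, and

$$\alpha+\beta s=h^\pm(w)+O(\varepsilon)=h^\pm(u+se)+O(\varepsilon).$$

This pair $(\alpha,\beta)$ lies in $A^\pm$, because $q^\pm-\alpha\mathbf 1-\beta\ell=\sum_i(1\pm\xi_i)p_i(t)$. On the other hand, applying $a_w$ in the definition of $A^\pm$ gives $\varphi^\pm(s)\le h^\pm(w)+O(\varepsilon)$. This proves (13).

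The vectors $\Lambda(\mathbf 1)$ and $\Lambda(\ell)$ are independent, as one sees by applying $a_u$ and $a_v$. So $A^+$ and $A^-$ are nonempty sections of a second-order cone by parallel two-dimensional planes. There are two possibilities. Either one section is a translate of its recession cone (a point, a ray or an angle), or the two are homothetic regions bounded by ellipses, parabolas or branches of hyperbolas. In both cases there are $c^\pm\ge0$ with $c^++c^-=1$ such that $c^+\varphi^+-c^-\varphi^-$ is affine where both functions are finite.

By (13), the function $g(s)=c^+h^+(u+se)-c^-h^-(u+se)$ is within $O(\varepsilon)$ of an affine function on $\ell(Z)$. We have

$$g''(0)=(c^+-c^-)\,\nu\cdot e,\qquad g'''(0)=(c^+-c^-)\sum_i\nabla^3h_i(u)[e,e,e]+c_0,$$

so $|g''(0)|+|g'''(0)|\ge c$.

Suppose that $\ell(Z)$ contains four numbers that are pairwise at least $K_2\varepsilon^{1/3}$ apart, where $K_2\ge1$. These numbers are $O(\varepsilon^{1/4})$. Taking second and third divided differences at them gives

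$$|g''(0)|+|g'''(0)|\le CK_2^{-3}+C\varepsilon^{1/4},$$

which is impossible for large $K_2$. Hence three intervals of length $2K_2\varepsilon^{1/3}$ cover $\ell(Z)$. Together with Step 2, this proves the proposition. □

**Theorem 3** *Every nondegenerate disjunction (8) satisfies, with $m=d-1$,*

$$\operatorname{lin}(\varepsilon)=\Omega(\varepsilon^{-m/2}),\qquad\operatorname{soc}(\varepsilon)=\Omega(\varepsilon^{-m/2+1/6}),\qquad\operatorname{sdp}(\varepsilon)=\Omega(\varepsilon^{-m/4}).$$

*Proof* By Lemma 2, the $C\sqrt\varepsilon$-neighborhoods of the touching points cover $\frac12U$. A linear cut touches at no more than one point, so it accounts for volume $O(\varepsilon^{m/2})$. By Proposition 4, a conic quadratic cut accounts for volume $O(\varepsilon^{1/3+(m-1)/2})$.

For a semidefinite cut, choose $\Omega(\varepsilon^{-m/4})$ points of $\frac12U$ that are pairwise $2K\varepsilon^{1/4}$ apart. Move each to a nearby touching point and apply Proposition 3. □

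## 6 An application to ellipsoids

Let $E_i=\{y:|B_i(y-\bar y_i)|\le1\}$, with $B_i\succ0$. For large $M$, the disjunction (8) is the conic quadratic mixed 0–1 set

$$\Big\{(x,y)\in\{0,1\}^k\times\mathbb R^d:\ \sum_ix_i=1,\quad|B_i(y-\bar y_i)|\le1+M(1-x_i)\ \text{ for all }i\Big\}.$$

**Theorem 4** *Let $d\ge2$ and $k\ge2d-2$. For Lebesgue-almost every choice of $k$ ellipsoids in $\mathbb R^d$,*

$$\operatorname{lin}(\varepsilon)=\Theta\big(\varepsilon^{-\frac{d-1}2}\big),\qquad\operatorname{soc}(\varepsilon)=\Theta\big(\varepsilon^{-\frac{d-1}2+\frac16}\big),\qquad\operatorname{sdp}(\varepsilon)=\Theta\big(\varepsilon^{-\frac{d-1}4}\big).$$

*Proof* By Theorems 2 and 3, it suffices to show that almost every choice is nondegenerate. Up to an affine term, the function $h$ of an ellipsoid is the square root of a positive definite quadratic form in $(t,1)$. Such forms are parametrized diffeomorphically by

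$$a^2(1+\beta\cdot t)^2+aH[t,t],\qquad a>0,\quad\beta\in\mathbb R^m,\quad H\succ0.$$

Thus $h(t)$ is an affine function plus $\frac12H[t,t](1-\beta\cdot t)+O(|t|^4)$. The vector in Definition 3 is

$$\big(He,\ -3H[e,e]\,\beta\cdot e\big).$$

For fixed $e\ne0$, this is a submersion from the parameters to $\mathbb R^{m+1}$.

The $(m+1)\times k$ matrices of deficient row rank have codimension $k-m$. So the parameters for which the condition fails at a given $e$ have codimension at least $k-m$. The unit vectors $e$ form a set of dimension $m-1$, and all the sets involved are semialgebraic. The degenerate parameters therefore have codimension at least $k-2m+1\ge1$. □

The rates are the same if the constraints of the formulation are supplied free of charge to the conic quadratic or semidefinite system, since this changes its size by an additive constant.

## 7 Lifting a single binary variable

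For $k=2$, the set (8) is one lifting step from the restriction $x_2=0$. Suppose that $E_1=\{y:h-Fy\in\mathcal K\}$ and that $E_2=\lambda E_1+\bar y$ with $\lambda>0$. Then the lifted inequality

$$h-Fy+\big((\lambda-1)h+F\bar y\big)x_2\in\mathcal K,$$

together with $x\ge0$ and $x_1+x_2=1$, describes $P$ [19, Proposition 2]. We prove a quantitative converse.

Call a convex body *smooth and positively curved* if its support function $\sigma$ is $C^\infty$ away from $0$ and $\nabla^2\sigma(u)$ is positive definite on $u^\perp$ for all $u\ne0$. The proof of the next lemma adapts the Morse-theoretic characterization of spheres by Nomizu and Rodriguez [12].

**Lemma 3** *Let $E_1,E_2$ be smooth, positively curved and not homothetic, with support functions $\sigma_1,\sigma_2$. There are a smooth curve $u(s)$ on the unit sphere and a smooth function $\lambda(s)$ such that $u'(0)\ne0$, $\lambda'(0)\ne0$ and*

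$$\nabla^2\sigma_2(u)\,u'=\lambda\,\nabla^2\sigma_1(u)\,u'.$$

*Proof* Translate $E_1$ so that $\sigma_1>0$ on the sphere. Let $\lambda_1(u)\le\dots\le\lambda_m(u)$ be the eigenvalues of $\nabla^2\sigma_2(u)$ relative to $\nabla^2\sigma_1(u)$ on $u^\perp$. They are Lipschitz functions on the sphere. Let $\Sigma$ be the union of the images of the maps

$$Y_j=\nabla\sigma_2-\lambda_j\nabla\sigma_1.$$

Suppose first that $\Sigma$ has positive $m$-dimensional Hausdorff measure. By the area formula, there is a point at which some $\lambda_j$ is differentiable and $dY_j$ is injective. On the eigenspace of $\lambda_j$ we have $dY_j(e)=-d\lambda_j(e)\nabla\sigma_1$. So this eigenspace is a line on which $d\lambda_j\ne0$. Near this point the eigenvalue and its eigenvector field are smooth, and an integral curve of the field proves the lemma.

Now suppose that the compact set $\Sigma$ has measure zero. Its complement in $\mathbb R^d$ is connected: the rays from an outside point that meet $\Sigma$ fill a Lebesgue-null set, so any two outside points are joined by two segments.

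For $y\in\mathbb R^d$, consider the function $G_y(u)=(\sigma_2(u)-y\cdot u)/\sigma_1(u)$ on the sphere. Its critical points are the solutions of

$$y=\nabla\sigma_2(u)-G_y(u)\nabla\sigma_1(u).$$

Its Hessian at such a point is $(\nabla^2\sigma_2-G_y\nabla^2\sigma_1)/\sigma_1$. For $y\notin\Sigma$ all critical points are nondegenerate, so their number is locally constant in $y$, and hence constant.

As $R\to\infty$, the functions $G_{Ry}/R$ converge in $C^2$ to $-y\cdot u/\sigma_1(u)$. For $y\ne0$ this limit has exactly two critical points, both nondegenerate. They correspond to the two boundary points of $E_1$ on the line $\mathbb Ry$. Therefore, for $y\notin\Sigma$, the only critical points of $G_y$ are its maximum and its minimum.

If $\lambda_1(u)<\lambda_m(u)$ for some $u$, choose $\lambda$ between them and different from all eigenvalues. For $y=\nabla\sigma_2(u)-\lambda\nabla\sigma_1(u)$, Euler's identity gives $G_y(u)=\lambda$. Thus $G_y$ has a nondegenerate saddle at $u$. A saddle persists for nearby $y\notin\Sigma$, which is a contradiction.

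Hence $\nabla^2\sigma_2=\lambda\nabla^2\sigma_1$ for a smooth positive function $\lambda$ on the sphere. If $\lambda$ were constant, $\sigma_2-\lambda\sigma_1$ would be linear and the bodies would be homothetic. So $\lambda$ has a nonzero derivative along some curve, and that curve proves the lemma. □

**Theorem 5** *Let $d\ge2$, and let $E_1,E_2\subset\mathbb R^d$ be smooth, positively curved convex bodies that are not homothetic. Then their disjunction (8) satisfies $\operatorname{sdp}(\varepsilon)=\Omega(\varepsilon^{-1/4})$. In particular, no finite system of linear, conic quadratic and semidefinite cuts describes its convex hull.*

*Proof* Take the curve of Lemma 3, and rotate so that $u(0)=e_d$. Then $u(s)$ is a positive multiple of $(t(s),1)$, where $t(0)=0$ and $t'(0)\ne0$. Abbreviate $p_i(t(s))=(e_i,\nabla\sigma_i(u(s)))$ to $p_i(s)$. By the lemma, $p_2'=\lambda p_1'$. Define

$$o(s,r)=\frac{\gamma}{(r-s)^3}\Big(p_2(r)-p_2(s)-\frac{\lambda(s)+\lambda(r)}2\big(p_1(r)-p_1(s)\big)\Big),$$

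with a constant $\gamma$ to be chosen. Taylor's formula shows that $o$ extends smoothly to the diagonal, with

$$o(s,s)=\frac{\gamma}{12}\big(\lambda'p_1''-\lambda''p_1'\big)(s).$$

Differentiating $b_1(t(s),0)$ at $s=0$ gives $f_{p_1'(0)}(0)=0$ and $f_{p_1''(0)}(0)=\nabla^2h_1(0)[t'(0),t'(0)]>0$. We can therefore choose $\gamma$ so that $f_{o(0,0)}(0)=1$.

Let $L(p)\succeq0$ have accuracy $\varepsilon$. Take a grid of mesh $K\varepsilon^{1/4}$ in a short interval $[-\eta,\eta]$, and let $M$ be its number of points. For each grid point $s$, Lemma 2 gives a functional $a_s=\psi_s^\top L(\cdot)\psi_s$ of the form (9) at a point within $C\sqrt\varepsilon$ of $t(s)$. Thus $a_s(p_i(r))\le C((s-r)^2+\varepsilon)$. For distinct grid points, the Cauchy–Schwarz inequality for $L(p_i(s))\succeq0$ gives

$$|\psi_s^\top L(p_i(s))\psi_r|\le C\sqrt\varepsilon\,|s-r|.$$

The matrix $\Gamma=[\psi_s^\top L(o(s,r))\psi_r]$ therefore has off-diagonal entries $O(\sqrt\varepsilon/(s-r)^2)$. Its diagonal entries are $1+O(\eta+\sqrt\varepsilon)$. Summing the absolute values of the entries of $\Gamma-I$ gives

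$$\|\Gamma-I\|_1\le CM\big(K^{-2}+\eta+\sqrt\varepsilon\big).$$

Now let $\Gamma^0=[\psi_s^\top L(o(0,0))\psi_r]$. Its rank is at most the order of $L$. Fix a basis $(q_j)$ of $V$ consisting of points of $S$. Near the origin we can write

$$o(s,r)-o(0,0)=\sum_j\big(s\,\alpha_j(s,r)+r\,\beta_j(s,r)\big)q_j,$$

with fixed smooth, compactly supported functions $\alpha_j,\beta_j$. Each matrix $[\psi_s^\top L(q_j)\psi_r]$ is positive semidefinite and has trace $O(M)$. By (T2), $\|\Gamma-\Gamma^0\|_1\le C\eta M$.

Fix $\eta$ small and $K$ large. Then $\|\Gamma^0-I\|_1\le M/2$. By (T3), the order of $L$ is at least $M/2=\Omega(\varepsilon^{-1/4})$. The last assertion follows because linear and conic quadratic inequalities can be written as matrix inequalities. □

For two non-homothetic ellipses in the plane, Theorems 2 and 5 give $\operatorname{sdp}(\varepsilon)=\Theta(\varepsilon^{-1/4})$, although each restriction is described by a matrix inequality of order two.

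## 8 Final remarks

For bounded sets with a tame cone and $d\ge2$ continuous variables, the worst-case exponents of linear, conic quadratic and semidefinite cuts are exactly $(d-1)/2$, $(d-1)/2-1/6$ and $(d-1)/4$. All three are attained by conic quadratic mixed 0–1 sets. Thus, at high accuracy, even a conic quadratic problem can need far smaller relaxations if its inequalities are lifted in the semidefinite cone. As (6) is sparse, the saving applies to the number of nonzero coefficients as well as to the order.

The results concern size for a fixed set. The constants may grow quickly with the number of integer points, and Theorem 2 does not give an efficient way to find the parametrization. When a smooth periodic family of valid inequalities is known, as in Sect. 4, the matrix $T_N$ requires only evaluations of that family. We have not computed a numerical value for $c_m$. It also remains open to determine the exact semidefinite exponent of each individual set, including disjunctions with fewer than $2d-2$ terms.

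## References

1. Atamtürk, A., Narayanan, V.: Conic mixed-integer rounding cuts. Math. Program. **122**, 1–20 (2010)
2. Atamtürk, A., Narayanan, V.: Lifting for conic mixed-integer programming. Math. Program. **126**, 351–363 (2011)
3. Bronshtein, E.M., Ivanov, L.D.: The approximation of convex sets by polyhedra. Sib. Math. J. **16**, 852–853 (1975)
4. Ceria, S., Soares, J.: Convex programming for disjunctive convex optimization. Math. Program. **86**, 595–614 (1999)
5. Çezik, M.T., Iyengar, G.: Cuts for mixed 0–1 conic programming. Math. Program. **104**, 179–202 (2005)
6. Dudley, R.M.: Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory **10**, 227–236 (1974)
7. Fefferman, C., Phong, D.H.: On positivity of pseudo-differential operators. Proc. Natl. Acad. Sci. USA **75**, 4673–4674 (1978)
8. Kılınç-Karzan, F., Yıldız, S.: Two-term disjunctions on the second-order cone. Math. Program. **154**, 463–491 (2015)
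9. Kummer, M.: Two results on the size of spectrahedral descriptions. SIAM J. Optim. **26**, 589–601 (2016)
10. Lerner, N., Morimoto, Y.: On the Fefferman–Phong inequality and a Wiener-type algebra of pseudodifferential operators. Publ. Res. Inst. Math. Sci. **43**, 329–371 (2007)
11. Modaresi, S., Kılınç, M.R., Vielma, J.P.: Intersection cuts for nonlinear integer programming: convexification techniques for structured sets. Math. Program. **155**, 575–611 (2016)
12. Nomizu, K., Rodriguez, L.: Umbilical submanifolds and Morse functions. Nagoya Math. J. **48**, 197–201 (1972)
13. Pila, J., Wilkie, A.J.: The rational points of a definable set. Duke Math. J. **133**, 591–616 (2006)
14. Raghavendra, P., Ryder, N., Srivastava, N., Weitz, B.: Exponential lower bounds on spectrahedral representations of hyperbolicity cones. arXiv:1711.11497 (2017)
15. Sawall, D., Schweighofer, M.: Spectrahedral relaxations and tightenings of rigidly convex sets. arXiv:2610.37850 (2026)
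16. Schneider, R., Wieacker, J.A.: Approximation of convex bodies by polytopes. Bull. Lond. Math. Soc. **13**, 149–156 (1981)
17. Taveira Blomenhofer, A., Gribling, S., Henrion, D., Korda, M., Kumar, P., Magron, V., Slot, L., Vargas, L.F., Vera, J.: Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638 (2026)
18. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998)
19. Vielma, J.P.: Small and strong formulations for unions of convex sets from the Cayley embedding. Math. Program. **177**, 21–53 (2019). Numbering as in arXiv:1704.03954
20. Wilkie, A.J.: Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. J. Am. Math. Soc. **9**, 1051–1094 (1996)
21. Wolsey, L.A.: Facets and strong valid inequalities for integer programs. Oper. Res. **24**, 367–372 (1976)
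22. Zhao, Y., Gan, T.: Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares. arXiv:2610.26976 (2026)
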